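\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definitn}{Definition}
\newtheorem{prop}{Proposition}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bz}{\mathbf{0}}
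\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bOm}{\boldsymbol{\Omega}}\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\tP}{\widetilde{\mathbf{P}}}
\newcommand{\E}{\mathbb{E}}\newcommand{\RR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cR}{\mathcal{R}}\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Optimal Control over I.I.D.\ Gaussian MIMO Fading Channels:
The Existence Threshold to Within One Transmit Antenna}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

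\begin{abstract}
We study average cost linear quadratic control of a stabilizable plant over a
MIMO channel with i.i.d.\ real Gaussian fading and Bernoulli random access, both
known to the controller before it transmits. Cai and Lau gave a sufficient
condition for the optimal control to exist. Arya, Chiu and Ranade found the
stabilizability threshold of symmetric plants with one uniformly random
actuation direction. For general state and input matrices, we define an
effective input dimension $\nu$ through a deterministic Riccati equation in
which the fading does not appear. We prove that $N_t>\nu$ transmit antennas are
necessary for existence, that $N_t\ge\nu+1$ are sufficient, and that neither
additive constant can be improved. Thus at most one value of $N_t$ is left
undecided by $\nu$. The condition $N_t>\nu$ is exact when the input matrix has
rank at most two, when the plant has at most two eigenvalues on or outside the
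unit circle, and when the state matrix is normal and the input matrix is the
identity. We also obtain a sufficient condition in terms of the eigenvalues, and
show that almost sure controllability does not imply existence. Finally, the
stochastic approximation algorithm of Cai and Lau, with standard step sizes in
$(0,1]$, converges almost surely when the optimal control exists and diverges
almost surely otherwise.
\end{abstract}

\begin{IEEEkeywords}
Optimal control, wireless MIMO fading channels, mean-square stabilizability,
modified Riccati equation, majorization, online learning.
\end{IEEEkeywords}

\section{Introduction}

Wireless links are increasingly used to close feedback loops in industrial
automation, robotics and vehicle systems. In such a loop, a remote controller
observes a possibly unstable plant and sends its action to an actuator. If the
controller has fewer transmit antennas than the plant has independent inputs, it
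can act only within a subspace chosen at random by the fading. It knows the
current subspace but cannot plan for the next one. A basic design question is
therefore how many antennas are needed for the control problem to have a
solution with finite cost.

Much is known when the channel realization is not available at the time of the
action. Specifically, \cite{Sinopoli} and \cite{Schenato} study estimation and
control over packet-dropping channels through a modified algebraic Riccati
equation (MARE), and express its solvability by linear matrix inequalities
(LMIs). In \cite{Elia}, mean-square stabilizability of a single-input plant over
a fading channel is related to the product of the unstable eigenvalues. In
\cite{ChenWangQiu}, the authors obtain a majorization condition for MIMO links
with a jointly designed transceiver. In \cite{Du}, the authors prove that
Q-learning for linear quadratic control with i.i.d.\ parameters converges
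exactly when the problem is well posed. However, these results do not cover a
feedback gain that adapts to a random actuation subspace.

There are also works in which the controller knows the current channel. In
\cite{CaiLau}, Cai and Lau reduce optimal control over random access MIMO fading
channels to a nonlinear matrix equation (NME). Their main existence result
\cite[Theorem~5]{CaiLau} asserts unique solvability under conditions for almost
sure controllability, or when the expected one-step residual is a contraction in
the Euclidean norm. The same hypotheses are used for the convergence of a
stochastic approximation (SA) algorithm \cite[Theorem~6]{CaiLau}.\footnote{All
statements about \cite{CaiLau}, including the correction in
Section~\ref{sec:counter}, refer to the arXiv version of April 2021.} The
framework is extended to zero-sum games in \cite{TangLau}. However, the
contraction condition can demand far more antennas than are needed. The closest
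sharp result is due to Arya, Chiu and Ranade \cite[Theorem~3.1]{Arya}. For a
state matrix $\bA$ with eigenvalues $\lambda_i$, counted with multiplicity, put
\begin{equation}\label{eq:D}
D(\bA)=\sum_{i:\,|\lambda_i|>1}\big(1-|\lambda_i|^{-2}\big).
\end{equation}
They consider a noiseless plant with symmetric $\bA$, actuated in every timeslot
along one uniformly random direction, and show that $D(\bA)<1$ is sufficient and
$D(\bA)\le1$ is necessary for second-moment stabilizability. Their analysis
keeps all matrices diagonal, and they leave nonsymmetric plants to future work.

In this paper, we treat the model of \cite{CaiLau} for every stabilizable pair
$(\bA,\bB)$, every number $N_t$ of transmit antennas and every access
probability $p\in(0,1]$. The contributions are as follows.
\begin{itemize}
\item \textbf{Existence Threshold to Within One Antenna:} We define a number
$\nu=\nu(\bA,\bB,p)$ that is computed from one semidefinite program, or from one
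Lyapunov equation if $p=1$. The optimal control exists only if $N_t>\nu$, and it
exists if $N_t\ge\nu+1$. Both additive constants are optimal
(Theorem~\ref{thm:main}). The necessity rests on a conservation law for the MARE
and a majorization argument.
\item \textbf{Exact and Closed-form Conditions:} The condition $N_t>\nu$ is
necessary and sufficient when at most two independent inputs reach the modes on
or outside the unit circle, and when $\bA$ is normal and $\bB=\bI$. For every
plant with $\nu<\infty$, the inequality $pN_t>D(\bA)$ is sufficient
(Theorem~\ref{thm:closed}). The threshold of \cite{Arya} is the case
$\bA=\bA^T$, $\bB=\bI$, $N_t=p=1$. These results also show that one of the
controllability cases of \cite[Theorem~5]{CaiLau} is incorrect.
\item \textbf{Online Learning on the Whole Existence Region:} With standard step
sizes in $(0,1]$, the SA algorithm of \cite{CaiLau} converges almost surely if
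the optimal control exists, and diverges almost surely otherwise
(Theorem~\ref{thm:SA}). This is the counterpart of \cite[Theorem~1.1]{Du} for a
controller that knows the current channel.
\end{itemize}

\textsl{Notation}: Inequalities between symmetric matrices refer to the positive
semidefinite order, and $\bP<\bP'$ means that $\bP'-\bP$ is positive definite.
We write $\|\bx\|_{\bP}^2=\bx^T\bP\bx$. The Euclidean and spectral norms are
$\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the spectral radius is
$\rho(\cdot)$. The $i$-th coordinate vector is $\be_i$. A scalar function acts
on a symmetric matrix through its eigenvalues.

\section{System Model}

This section recalls the plant, the channel and the control problem of
\cite{CaiLau}.

\subsection{Dynamic Plant Model}

\begin{assumption}\label{as:plant}
\emph{(Dynamic Plant Model)} The state $\bx_k\in\RR^S$ satisfies
$\bx_{k+1}=\bA\bx_k+\bB\widetilde{\bu}_k+\bw_k$, where $\bx_0$ is deterministic,
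$\widetilde{\bu}_k\in\RR^{N_r}$ is the actuator input, and the $\bw_k$ are
i.i.d.\ with zero mean and finite covariance $\bW$. The pair $(\bA,\bB)$ is
stabilizable, and $\eta=\rank(\bB)\ge1$.
\end{assumption}

\subsection{Wireless Communication Model}

The controller sends $\bu_k\in\RR^{N_t}$, and the actuator receives
$\widetilde{\bu}_k=\delta_k\bH_k\bu_k+\bv_k$.

\begin{assumption}\label{as:channel}
\emph{(Fading and Random Access Model)} The entries of
$\bH_k\in\RR^{N_r\times N_t}$ are independent $\mathcal N(0,1)$ variables, the
access variable $\delta_k\in\{0,1\}$ has $\Pr(\delta_k=1)=p\in(0,1]$, and
$\bv_k\sim\mathcal N(\bz,\bI)$. The sequences $\{\bH_k\}$, $\{\delta_k\}$,
$\{\bv_k\}$ and $\{\bw_k\}$ are i.i.d.\ and mutually independent.
\end{assumption}

Assumptions \ref{as:plant} and \ref{as:channel} are in force unless stated
otherwise.

\subsection{Optimal Control Formulation}

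A policy $\pi$ chooses $\bu_k$ as a measurable function of
$(\bx_j,\bH_j,\delta_j)_{j\le k}$. Let $\bQ,\bR,\bM>\bz$ be the weights on the
state, the transmitted signal and the received signal, and put
\[
\bF_k=\delta_k\bB\bH_k,\qquad \bR_k=\bR+\delta_k\bH_k^T\bM\bH_k .
\]
After averaging over $\bv_k$, the per-stage cost is
$r_k=\|\bx_k\|_{\bQ}^2+\|\bu_k\|_{\bR_k}^2+\Tr(\bM)$.

\begin{problem}\label{prob}
\textsl{(Average Cost Control over the Fading Channel)}
\[
\min_\pi\ \mathcal J^\pi=\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E[r_k]
\qquad\text{s.t.}\qquad
\bx_{k+1}=\bA\bx_k+\bF_k\bu_k+\bB\bv_k+\bw_k .
\]
\end{problem}

We call Problem~\ref{prob} \emph{solvable} if $\mathcal J^\pi<\infty$ for some
policy $\pi$.

\section{Optimality Condition}

In this section, we first express solvability through a homogeneous matrix map.
We then compare this map with a deterministic Riccati map and derive the antenna
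threshold.

\subsection{Solvability of the Nonlinear Matrix Equation}

For $\bP\ge\bz$, define
\begin{equation}\label{eq:g}
g_k(\bP)=\bQ+\bA^T\bP\bA-\bA^T\bP\bF_k(\bR_k+\bF_k^T\bP\bF_k)^{-1}\bF_k^T\bP\bA,
\qquad g(\bP)=\E[g_k(\bP)] .
\end{equation}
The NME of \cite{CaiLau} is $\bP=g(\bP)$. Removing the weights gives the
symmetric matrix $\cT(\bP)$ determined by
\begin{equation}\label{eq:T}
\bx^T\cT(\bP)\bx=\E\Big[\min_{\bu}\|\bA\bx+\bF_k\bu\|_{\bP}^2\Big].
\end{equation}
An \emph{obstruction} for $\cT$ is a nonzero $\bZ\ge\bz$ with $\cT(\bZ)\ge\bZ$.
It is a quadratic form whose mean no control action can decrease.

\begin{thm}\label{thm:equiv}
\textsl{(Equivalent Forms of Solvability)} The following are equivalent:
\begin{itemize}
\item[(i)] Problem~\ref{prob} is solvable.
\item[(ii)] The NME has a solution $\bP^*\ge\bz$.
\item[(iii)] $\cT(\bP)<\bP$ for some $\bP>\bz$.
\item[(iv)] $\cT$ has no obstruction.
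\end{itemize}
In that case, $\bP^*$ is unique and positive definite, and the optimal cost is
$\theta=\Tr(\bM)+\Tr(\bP^*(\bW+\bB\bB^T))$. It is attained by
\begin{equation}\label{eq:u}
\bu_k^*=-(\bR_k+\bF_k^T\bP^*\bF_k)^{-1}\bF_k^T\bP^*\bA\bx_k ,
\end{equation}
the unique minimizer of $\|\bu\|_{\bR_k}^2+\|\bA\bx_k+\bF_k\bu\|_{\bP^*}^2$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:equiv}.
\end{IEEEproof}

Solvability is thus the existence of the optimal control, and it does not depend
on $\bQ$, $\bR$ or $\bM$. The contraction condition of
\cite[Theorem~5]{CaiLau} is $\|\cT(\bI)\|<1$, which is (iii) for the single
choice $\bP=\bI$. Theorem~\ref{thm:equiv} uses familiar arguments, namely
monotone iteration and scaling as in \cite{Sinopoli,CaiLau} and weighted norms
as in \cite{Arya}. However, it still requires a search over $\bP$ inside a
nonlinear Gaussian expectation. We next remove this expectation.

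\subsection{Effective Input Dimension}

For an $N_r\times N_r$ gain matrix $\bG>\bz$, consider the MARE map with zero
state weight,
\begin{equation}\label{eq:RG}
\cR_{\bG}(\bP)=\bA^T\bP\bA-p\,\bA^T\bP\bB(\bG^{-1}+\bB^T\bP\bB)^{-1}\bB^T\bP\bA ,
\end{equation}
and let $\cF_{\bG}=\{\bP\ge\bz:\bP\le\cR_{\bG}(\bP)\}$. By a Schur complement,
$\cF_{\bI}$ is described by the LMIs
\begin{equation}\label{eq:LMI}
\bP\ge\bz,\qquad
\begin{bmatrix}\bA^T\bP\bA-\bP&\sqrt p\,\bA^T\bP\bB\\
\sqrt p\,\bB^T\bP\bA&\bI+\bB^T\bP\bB\end{bmatrix}\ge\bz .
\end{equation}
If $\cF_{\bI}$ is bounded, Lemma~\ref{lem:nu} below shows that it has a greatest
element $\bP_{\bI}$. As in \cite{Sinopoli}, this element is found by maximizing
$\Tr(\bP)$ subject to \eqref{eq:LMI}.

\begin{definitn}
\textsl{(Effective Input Dimension)} If $\cF_{\bI}$ is unbounded, set
$\nu=\infty$. Otherwise, set
\begin{equation}\label{eq:nu}
\nu=\Tr(\bL),\qquad \bL=\bB^T\bP_{\bI}\bB\,(\bI+\bB^T\bP_{\bI}\bB)^{-1},
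\end{equation}
and let $1>\ell_1\ge\dots\ge\ell_\eta\ge0$ be the $\eta$ largest eigenvalues of
$\bL$.
\end{definitn}

The number $\nu$ depends only on $(\bA,\bB,p)$. When it is finite,
$\nu=\sum_i\ell_i<\eta$.

\begin{lemma}\label{lem:nu}
\textsl{(Properties of the Effective Input Dimension)}
\begin{itemize}
\item[(a)] For each $N_t\ge\eta$, Problem~\ref{prob} is solvable if and only if
$\cF_{\bI}$ is bounded. In that case, every $\cF_{\bG}$ has a greatest element
$\bP_{\bG}$, and $\bP_{\bG}=\cR_{\bG}(\bP_{\bG})$.
\item[(b)] If $p=1$, then $\nu<\infty$. Let the columns of $\bU$ be a basis of
the real invariant subspace of $\bA^T$ for the eigenvalues with $|\lambda|>1$,
and write $\bU^T\bA=\bA_u\bU^T$ and $\bB_u=\bU^T\bB$. Then
\begin{equation}\label{eq:lyap}
\bP_{\bI}=\bU\bY^{-1}\bU^T,\qquad\text{where}\quad
\bA_u\bY\bA_u^T=\bY+\bB_u\bB_u^T ,
\end{equation}
with $\bP_{\bI}=\bz$ if there are no such eigenvalues.
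\item[(c)] If $\nu<\infty$, then $\nu\le D(\bA)/p$.
\item[(d)] Let $\eta=S$. Then $\nu<\infty$ if and only if
$(1-p)\rho(\bA)^2<1$. If this holds and $(\bB\bB^T)^{-1/2}\bA(\bB\bB^T)^{1/2}$
is normal, then $\nu=D(\bA)/p$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:nu}.
\end{IEEEproof}

Formula \eqref{eq:lyap} is the classical solution of the minimum energy
stabilization problem.

\subsection{Threshold for Existence and Uniqueness of the Optimal Control Action}

Two lemmas connect $\cT$ with $\nu$. The first says that, at a fixed $\bP$,
averaging over the fading has the same effect as a static gain matrix $\bGam$.
The idea of comparing an expected Gaussian projection with a resolvent of
matching effective dimension comes from randomized linear algebra. In
\cite{Derezinski}, such a comparison is proved up to a multiplicative error for
matrices of large stable rank. We need inequalities without a rank restriction,
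so we include a direct proof.

\begin{lemma}\label{lem:gauss}
\textsl{(Equivalent Static Gains)} Let $N_t<m$, let $\bH\in\RR^{m\times N_t}$
have independent $\mathcal N(0,1)$ entries, and let
$\bX=\diag(\xi_1,\dots,\xi_m)$ with $\xi_1\ge\dots\ge\xi_m>0$. There is
$\bGam=\diag(\gamma_1,\dots,\gamma_m)>\bz$ such that
\begin{equation}\label{eq:Gamma}
\E\big[\bH(\bH^T\bX\bH)^{-1}\bH^T\big]=(\bGam^{-1}+\bX)^{-1},
\end{equation}
and it has the following properties:
\begin{itemize}
\item[(a)] $\sum_i\gamma_i\xi_i/(1+\gamma_i\xi_i)=N_t$.
\item[(b)] $\gamma_1\xi_1\ge\dots\ge\gamma_m\xi_m$ and
$\gamma_1\le\dots\le\gamma_m$. If $m=2$, then $\gamma_1=\gamma_2$.
\item[(c)] The numbers $s_i=\gamma_1\xi_i/(1+\gamma_1\xi_i)$ satisfy
$N_t\le\sum_is_i+s_1-s_m$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

The second lemma describes what happens when the gains are changed. Put
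\begin{equation}\label{eq:f}
f(t)=-\log\Big(1-\frac{pt}{1+t}\Big),\qquad
\bX_{\bG}=\bG^{1/2}\bB^T\bP_{\bG}\bB\bG^{1/2}.
\end{equation}
The function $f$ is strictly increasing and concave on $[0,\infty)$, because
$f'(t)=p/((1+t)(1+(1-p)t))$. We call the eigenvalues of $f(\bX_{\bG})$ the
\emph{loads} of the input directions. Their sum is fixed by a determinant
identity of the kind that underlies the single-input thresholds in
\cite{Schenato,Elia}.

\begin{lemma}\label{lem:load}
\textsl{(Conservation of the Total Load)} Suppose $\nu<\infty$.
\begin{itemize}
\item[(a)] $\bP_{t\bG}=\bP_{\bG}/t$ for $t>0$, and $\bG\le\bG'$ implies
$\bP_{\bG'}\le\bP_{\bG}$.
\item[(b)] If $\bP>\bz$ and $\cR_{\bG}(\bP)<\bP$, then $\bP_{\bG}<\bP$.
\item[(c)] $\Tr f(\bX_{\bG})$ has the same value for all $\bG>\bz$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:nu}.
\end{IEEEproof}

By Lemma~\ref{lem:gauss}(b), fading gives the smallest gains to the most heavily
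loaded directions. We show that making the gains equal moves further load onto
these directions, while the total stays fixed. Since $\nu$ is a sum of concave
functions of the loads, this gives a necessary condition with no additive loss.
Lemma~\ref{lem:gauss}(c) supplies the sufficient condition. The following
theorem is our main result.

\begin{thm}\label{thm:main}
\textsl{(Existence Threshold to Within One Antenna)} Under Assumptions
\ref{as:plant} and \ref{as:channel}:
\begin{itemize}
\item[(a)] \textsl{Necessity}: If Problem~\ref{prob} is solvable, then
$N_t>\nu$.
\item[(b)] \textsl{Sufficiency}: If $\nu<\infty$ and
\begin{equation}\label{eq:suff}
N_t>\nu+\ell_1-\ell_\eta ,
\end{equation}
then Problem~\ref{prob} is solvable, the NME has a unique positive semidefinite
solution, and \eqref{eq:u} is optimal. In particular, this holds if
$N_t\ge\nu+1$.
\item[(c)] \textsl{Sharpness}: Let $S=3$, $\bB=\bI$, $p=1$ and $N_t=2$. For
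every $\epsilon>0$, there is an $\bA$ with $N_t<\nu+\epsilon$ for which
Problem~\ref{prob} is solvable, and an $\bA$ with $N_t>\nu+1-\epsilon$ for which
it is not.
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Consequently, no number of antennas suffices if $\nu=\infty$. Otherwise, the
least sufficient number $N_t^{\min}$ satisfies
\begin{equation}\label{eq:Nmin}
\lfloor\nu\rfloor+1\le N_t^{\min}\le\lceil\nu\rceil+1 .
\end{equation}
Theorem~\ref{thm:main} decides every $N_t$ except a possible integer in
$(\nu,\nu+\ell_1-\ell_\eta]$. For that value, one can use the next theorem when
it applies, and Theorem~\ref{thm:equiv} in general.

\subsection{Exact and Closed-form Conditions}

Let the columns of $\bU_0$ be a basis of the real invariant subspace of $\bA^T$
for the eigenvalues with $|\lambda|\ge1$, and put $\eta_0=\rank(\bU_0^T\bB)$.
Then $\eta_0\le2$ whenever $\eta\le2$ or $\bA$ has at most two such eigenvalues,
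counted with multiplicity.

\begin{thm}\label{thm:closed}
\textsl{(Exact Thresholds and an Eigenvalue Condition)}
\begin{itemize}
\item[(a)] If $\eta_0\le2$, then Problem~\ref{prob} is solvable if and only if
$N_t>\nu$.
\item[(b)] If $\nu<\infty$ and $pN_t>D(\bA)$, then Problem~\ref{prob} is
solvable. This remains true when the Gaussian law of $\bH_k$ is replaced by any
law with a density.
\item[(c)] If $\eta=S$ and $(\bB\bB^T)^{-1/2}\bA(\bB\bB^T)^{1/2}$ is normal,
then Problem~\ref{prob} is solvable if and only if
\begin{equation}\label{eq:normal}
(1-p)\rho(\bA)^2<1\qquad\text{and}\qquad pN_t>D(\bA).
\end{equation}
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:closed}.
\end{IEEEproof}

For $p=1$, part (b) and Lemma~\ref{lem:nu}(b) show that $N_t>D(\bA)$ suffices
for every stabilizable pair. Thus the sufficient condition of \cite{Arya} needs
neither symmetry of the plant nor isotropy of the actuation. Their necessary
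condition does not extend to general $\bA$, as Section~\ref{sec:nonnormal}
shows, and Theorem~\ref{thm:main}(a) takes its place.

\section{Online Learning of the Value Function and Control}

In this section, we show that the learning algorithm of \cite{CaiLau} works on
the whole existence region. Starting from a deterministic $\bP_0\ge\bz$, the
algorithm is
\begin{equation}\label{eq:SA}
\bP_{k+1}=(1-\alpha_k)\bP_k+\alpha_kg_k(\bP_k),\qquad
\bu_k=-(\bR_k+\bF_k^T\bP_k\bF_k)^{-1}\bF_k^T\bP_k\bA\bx_k .
\end{equation}

\begin{thm}\label{thm:SA}
\textsl{(Convergence and Divergence of the SA Iteration)} Let the step sizes
$\alpha_k\in(0,1]$ be deterministic, with $\sum_k\alpha_k=\infty$ and
$\sum_k\alpha_k^2<\infty$.
\begin{itemize}
\item[(a)] If Problem~\ref{prob} is solvable, then almost surely
$\bP_k\to\bP^*$ and $\|\bu_k-\bu_k^*\|\le\epsilon_k\|\bx_k\|$ for a random
sequence $\epsilon_k\to0$. Here $\bu_k^*$ is \eqref{eq:u} evaluated at the same
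state.
\item[(b)] Otherwise, $\|\bP_k\|\to\infty$ almost surely.
\end{itemize}
In particular, the iteration converges if $N_t\ge\nu+1$ and diverges if
$N_t\le\nu$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:SA}. As in \cite{Du}, the argument is by comparison in the
positive semidefinite order.
\end{IEEEproof}

\section{Numerical Examples}

We compare our conditions with three baselines. All values are obtained from
closed-form expressions, without simulation.
\begin{itemize}
\item \textbf{Baseline 1} \emph{(Contraction Condition \cite{CaiLau})}:
$\|\cT(\bI)\|<1$.
\item \textbf{Baseline 2} \emph{(Almost Sure Controllability, Case (a.3) of
\cite{CaiLau})}: $p=1$, $N_t<\eta$, and $\rank(\bA-\lambda\bI)>S-\eta+N_t$ for
all $\lambda\in\mathbb C$.
\item \textbf{Baseline 3} \emph{(Eigenvalue Test \cite{Arya})}: $D(\bA)<1$, for
$\bB=\bI$ and $N_t=p=1$.
\end{itemize}
Note that $\cT(\bI)=(1-pN_t/S)\bA^T\bA$ when $\bB=\bI$ and $N_t\le S$.

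\subsection{Comparison of the Required Number of Antennas}

Let $S=100$, $\bA=\diag(2,0.5,\dots,0.5)$, $\bB=\bI$ and $p=0.8$. Baseline~1
reads $4(1-0.008N_t)<1$ and requires $N_t\ge94$. On the other hand,
$(1-p)\rho(\bA)^2=0.8$ and $D(\bA)=0.75<p$. By Theorem~\ref{thm:closed}(c), one
antenna suffices.

\subsection{Comparison with Almost Sure Controllability}\label{sec:counter}

Let $\bA=\diag(2,3,4)$, $\bB=\bI$ and $N_t=p=1$. Baseline~2 holds, and
$(\bA,\bB\bH_k)$ is almost surely controllable. However,
$\cT(\bI)=\frac23\bA^T\bA\ge\bI$, so $\bI$ is an obstruction. The NME has no
positive semidefinite solution, and \eqref{eq:SA} diverges. In fact
$\nu=371/144\approx2.58$, so three antennas are needed. Case (a.3) must
therefore be removed from \cite[Theorems 5 and 6]{CaiLau}. The other two
controllability cases there have $p=1$ and $N_t\ge\eta$, and
Lemma~\ref{lem:nu} confirms existence in both.

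\subsection{Comparison with the Eigenvalue Test}\label{sec:nonnormal}

Let $\bA=\left[\begin{smallmatrix}a&c\\0&b\end{smallmatrix}\right]$ with
$a,b>1$, and let $\bB=\bI$ and $N_t=p=1$. For two inputs, $\nu<1$ is equivalent
to $\det(\bB^T\bP_{\bI}\bB)<1$, which here means $\det\bY>1$. Solving
\eqref{eq:lyap} with $\bU=\bI$ gives
\[
\det\bY=\frac{1+c^2/(ab-1)^2}{(a^2-1)(b^2-1)} .
\]
By Theorem~\ref{thm:closed}(a), Problem~\ref{prob} is solvable if and only if
\[
(a^2-1)(b^2-1)<1+\frac{c^2}{(ab-1)^2}.
\]
For $c=0$, this is Baseline~3. For $a=b=2$, Baseline~3 fails for every $c$, yet
the problem is solvable exactly when $c^2>72$. Hence no test based only on the
eigenvalues is exact for general $\bA$.

\section{Conclusion}

For a stabilizable plant controlled over an i.i.d.\ real Gaussian MIMO channel
with random access and current channel knowledge, one deterministic Riccati
equation determines the required number of transmit antennas to within one. The
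condition $N_t>\nu$ is necessary, the condition $N_t\ge\nu+1$ is sufficient, and
both additive constants are optimal. The first condition is exact when
$\eta_0\le2$, and for normal $\bA$ with $\bB=\bI$. The SA algorithm converges
precisely when the optimal control exists. For general plants, we have not
obtained a criterion free of Gaussian expectations for the one value of $N_t$
that may remain.

\appendix

\subsection{Proof of Theorem \ref{thm:equiv}}\label{app:equiv}

This appendix does not use the law of $\bH_k$. Completing the square gives
\begin{equation}\label{eq:var}
\bx^Tg_k(\bP)\bx=\|\bx\|_{\bQ}^2
+\min_{\bu}\big\{\|\bu\|_{\bR_k}^2+\|\bA\bx+\bF_k\bu\|_{\bP}^2\big\}.
\end{equation}
Hence $g_k$, $g$ and $\cT$ are monotone, $\cT(t\bP)=t\cT(\bP)$ for $t\ge0$, and
\[
\bQ\le g_k(\bP)\le\bQ+\bA^T\bP\bA,\qquad \bQ+\cT(\bP)\le g(\bP).
\]
By dominated convergence, $g$ is continuous. By \eqref{eq:var},
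$(g_k(t\bP)-\bQ)/t$ is nonincreasing in $t>0$, so
\begin{equation}\label{eq:scale}
g_k(t\bP)\le t\,g_k(\bP)-(t-1)\bQ\quad\text{for }t\ge1,
\end{equation}
and the reverse inequality holds for $0\le t\le1$. Exchanging two infima and
using dominated convergence, we also have
\begin{equation}\label{eq:limits}
\lim_{t\to\infty}g(t\bP)/t=\cT(\bP),\qquad
\lim_{\epsilon\downarrow0}\cT(\bP+\epsilon\bI)=\cT(\bP).
\end{equation}
These properties hold for any random pair $(\bF_k,\bR_k)$ with $\bR_k>\bz$. We
begin with two propositions.

\begin{prop}\label{prop:alg}
Define $g$ and $\cT$ by \eqref{eq:g} and \eqref{eq:T} from any $\bQ>\bz$ and any
random pair $(\bF_k,\bR_k)$ with $\bR_k>\bz$. Then (ii), (iii) and (iv) are
equivalent. Under these conditions, $\bz\le\bP\le g(\bP)$ implies
$\bP\le\bP^*$. In particular, $\bP^*$ is unique.
\end{prop}
\begin{IEEEproof}
If (ii) holds, then $\bP^*\ge\bQ+\cT(\bP^*)$, which gives $\bP^*>\bz$ and (iii).

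Suppose (iii) holds and $\bZ$ is an obstruction. Let $t>0$ be least with
$\bZ\le t\bP$. Then $\bZ\le\cT(\bZ)\le t\cT(\bP)<t\bP$, contrary to the choice
of $t$. Thus (iv) holds.

Suppose (iv) holds. The iterates $\bP^{(0)}=\bz$, $\bP^{(j+1)}=g(\bP^{(j)})$ are
nondecreasing. If they are bounded, their limit gives (ii). Otherwise,
$t_j=\|\bP^{(j)}\|\to\infty$, and $\bP^{(j)}/t_j\to\bZ\ne\bz$ along a
subsequence. For $\epsilon>0$ and large $j$ in this subsequence,
\[
\bP^{(j)}\le g(\bP^{(j)})\le g\big(t_j(\bZ+\epsilon\bI)\big).
\]
Dividing by $t_j$ and using \eqref{eq:limits} gives $\bZ\le\cT(\bZ)$, a
contradiction.

Finally, let $\bz\le\bP\le g(\bP)$ and let $t\ge0$ be least with
$\bP\le t\bP^*$. If $t>1$, then \eqref{eq:scale} gives
$\bP\le g(t\bP^*)\le t\bP^*-(t-1)\bQ<t\bP^*$, which is impossible.
\end{IEEEproof}

\begin{prop}\label{prop:range}
Let $\bP=\bV\bV^T$, where $\bV\in\RR^{S\times d}$ has rank $d\ge1$, and suppose
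$\bP\le\bA^T\bP\bA$. Then $\bV^T\bA=\bA_1\bV^T$ for a matrix $\bA_1$ with
$\bA_1^T\bA_1\ge\bI$. The eigenvalues of $\bA_1$, with multiplicity, are among
the eigenvalues of $\bA$ with $|\lambda|\ge1$. No left eigenvector of $\bA_1$
annihilates $\bV^T\bB$. In particular, $\bV^T\bB\ne\bz$.
\end{prop}
\begin{IEEEproof}
The hypothesis gives $\range(\bV)\subseteq\range(\bA^T\bV)$, and equality
follows by counting dimensions. Thus $\bA^T\bV=\bV\bA_1^T$, where $\bA_1^T$
represents the restriction of $\bA^T$ to $\range(\bP)$. The hypothesis now reads
$\bA_1^T\bA_1\ge\bI$, which proves the claim on the eigenvalues. If $\by^T$ is a
possibly complex left eigenvector of $\bA_1$, then $\by^T\bV^T$ is a left
eigenvector of $\bA$ with $|\lambda|\ge1$. Stabilizability gives
$\by^T\bV^T\bB\ne\bz$.
\end{IEEEproof}

Every obstruction, and every nonzero element of $\cF_{\bG}$, satisfies the
hypothesis of Proposition~\ref{prop:range}.

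\textsl{Proof that (i) implies (iv)}: Under a policy of finite cost, all $\bx_k$
are square integrable. The state $\bx_k$ is independent of $(\bH_k,\delta_k)$,
and $\bB\bv_k+\bw_k$ is independent of $\bA\bx_k+\bF_k\bu_k$. For an obstruction
$\bZ$, it follows that
\[
\E\|\bx_{k+1}\|_{\bZ}^2\ge\E\|\bx_k\|_{\cT(\bZ)}^2+\Tr\big(\bZ(\bW+\bB\bB^T)\big)
\ge\E\|\bx_k\|_{\bZ}^2+\Tr(\bB^T\bZ\bB).
\]
The last term is positive by Proposition~\ref{prop:range}. Hence
$\E\|\bx_k\|^2\to\infty$, and the cost is infinite, a contradiction.

\textsl{Proof that (ii) implies (i), and of optimality}: Put
$V_k=\E\|\bx_k\|_{\bP^*}^2$. Under \eqref{eq:u}, we have
$\|\bA\bx_k+\bF_k\bu_k^*\|_{\bP^*}\le\|\bA\bx_k\|_{\bP^*}$, so every $V_k$ is
finite. For this policy and for every policy of finite cost, \eqref{eq:var}
gives
\[
\E[r_k]+V_{k+1}\ge\theta+V_k ,
\]
with equality under \eqref{eq:u}. Summing over $k$ shows that \eqref{eq:u} has
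cost at most $\theta$. Any policy of finite cost has $\liminf_KV_K<\infty$,
because $\bQ>\bz$. Summing up to times $K$ along which $V_K$ is bounded shows
that its cost is at least $\theta$. This proves Theorem~\ref{thm:equiv}.

\subsection{Proof of Lemma \ref{lem:nu} and Lemma \ref{lem:load}}\label{app:nu}

\textsl{Proof of Lemma \ref{lem:nu}(a)}: For $\epsilon>0$, the map
$\epsilon\bI+\cR_{\bG}$ is the map $g$ of Proposition~\ref{prop:alg} with
$\bF_k=\delta_k\bB$, $\bR_k=\bG^{-1}$ and $\bQ=\epsilon\bI$. Denote the
corresponding map \eqref{eq:T} by $\cT_\infty$. It does not depend on $\bG$ or
$\epsilon$, and it satisfies $\cT_\infty\le\cR_{\bG}$ and $\cT_\infty\le\cT$. If
$N_t\ge\eta$, then $\range(\bB\bH_k)=\range(\bB)$ almost surely, so
$\cT_\infty=\cT$.

If $\cT_\infty$ has an obstruction $\bZ$, then $t\bZ\in\cF_{\bI}$ for all $t>0$,
and $\cF_{\bI}$ is unbounded. Otherwise, Proposition~\ref{prop:alg} gives
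\begin{equation}\label{eq:Peps}
\bP_{\bG}^\epsilon=\epsilon\bI+\cR_{\bG}(\bP_{\bG}^\epsilon)>\bz .
\end{equation}
This matrix dominates every element of $\cF_{\bG}$, as well as
$\bP_{\bG}^{\epsilon'}$ for $\epsilon'<\epsilon$. As $\epsilon\downarrow0$, it
therefore decreases to a fixed point $\bP_{\bG}$ of $\cR_{\bG}$, which is the
greatest element of $\cF_{\bG}$. We have shown that
\begin{equation}\label{eq:finite}
\nu<\infty\quad\Longleftrightarrow\quad\cT_\infty\text{ has no obstruction}.
\end{equation}
Theorem~\ref{thm:equiv} completes the proof of (a).

\textsl{Proof of Lemma \ref{lem:load}}: By \eqref{eq:RG},
$\cR_{t\bG}(\bP/t)=\cR_{\bG}(\bP)/t$, and $\bG\le\bG'$ implies
$\cR_{\bG'}\le\cR_{\bG}$. Thus $\cF_{t\bG}=\cF_{\bG}/t$ and
$\cF_{\bG'}\subseteq\cF_{\bG}$, which gives (a).

For (b), let $t\ge0$ be least with $\bP_{\bG}\le t\bP$. If $t\ge1$, then
\eqref{eq:scale} gives $\bP_{\bG}\le\cR_{\bG}(t\bP)\le t\cR_{\bG}(\bP)<t\bP$, a
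contradiction. Hence $t<1$.

For (c), part (a) shows that any two matrices $\bP_{\bG}$ are bounded by
multiples of each other, so they all have the same range. If this range is
trivial, there is nothing to prove. Otherwise, write $\bP_{\bG}=\bV\bV^T$ as in
Proposition~\ref{prop:range} and put $\bB_1=\bV^T\bB\bG^{1/2}$. Then
$\bX_{\bG}=\bB_1^T\bB_1$, and the fixed point equation becomes
\begin{equation}\label{eq:restricted}
\bI_d-p\,\bB_1(\bI+\bB_1^T\bB_1)^{-1}\bB_1^T=(\bA_1\bA_1^T)^{-1}.
\end{equation}
Taking determinants gives $\Tr f(\bX_{\bG})=2\log|\det\bA_1|$. Here $\det\bA_1$
is the determinant of $\bA^T$ on the common range, so it does not depend on
$\bG$.

\textsl{Proof of Lemma \ref{lem:nu}(b)}: Let $p=1$. A quadratic Lyapunov
function of a stabilizing state feedback gives $\bP>\bz$ with
$\cT_\infty(\bP)<\bP$. Thus $\nu<\infty$ by Proposition~\ref{prop:alg} and
\eqref{eq:finite}. If $\bP_{\bI}\ne\bz$, then \eqref{eq:restricted} with
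$\bG=\bI$ reads $\bA_1\bA_1^T=\bI+\bB_1\bB_1^T$. A left eigenvector of $\bA_1$
with $|\lambda|=1$ would therefore annihilate $\bB_1$, contrary to
Proposition~\ref{prop:range}. Hence $\range(\bP_{\bI})\subseteq\range(\bU)$.

The Lyapunov equation in \eqref{eq:lyap} has the unique solution
$\bY=\sum_{j\ge1}\bA_u^{-j}\bB_u\bB_u^T(\bA_u^{-j})^T$. It is positive definite
because $(\bA_u,\bB_u)$ is controllable. For any $\bY'>\bz$, the matrix
inversion lemma gives
\[
\cR_{\bI}\big(\bU(\bY')^{-1}\bU^T\big)=\bU\bA_u^T(\bY'+\bB_u\bB_u^T)^{-1}\bA_u\bU^T .
\]
Thus $\bU\bY^{-1}\bU^T$ is the only positive semidefinite fixed point whose
range is $\range(\bU)$. Since $\bP_{\bI}$ dominates it, $\bP_{\bI}$ has this
range too, and the two matrices coincide.

\textsl{Proof of Lemma \ref{lem:nu}(c)}: We may assume $\bP_{\bI}\ne\bz$.
Schur's inequality \cite{HJ} states that
$\|\bC\|_F^2\ge\sum_i|\lambda_i(\bC)|^2$ for every square matrix $\bC$. For any
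$\bA_1$ as in Proposition~\ref{prop:range}, it gives
\begin{equation}\label{eq:schur}
d-\Tr\big((\bA_1\bA_1^T)^{-1}\big)
\le\sum_{i=1}^d\big(1-|\lambda_i(\bA_1)|^{-2}\big)\le D(\bA).
\end{equation}
By \eqref{eq:restricted} with $\bG=\bI$, the left side equals $p\nu$.

\textsl{Proof of Lemma \ref{lem:nu}(d)}: If $\eta=S$, then
$\cT_\infty(\bP)=(1-p)\bA^T\bP\bA$. The first claim follows from
\eqref{eq:finite}, Proposition~\ref{prop:alg} and Lyapunov's theorem. The number
$\nu$ is invariant under changes of state coordinates and depends on $\bB$ only
through $\bB\bB^T$. For the second claim, we may thus take $\bB=\bI$ and $\bA$
normal. Put
\[
\bP=\varphi(\bA^T\bA),\qquad \varphi(t)=\frac{\max\{t-1,0\}}{1-(1-p)t}.
\]
This matrix is positive semidefinite and commutes with $\bA$. For an eigenvalue
$t=|\lambda_i|^2>1$ of $\bA^T\bA$, we have $p\varphi(t)/(1+\varphi(t))=1-1/t$.
It follows that $\cR_{\bI}(\bP)=\bP$ and $\Tr(\bP(\bI+\bP)^{-1})=D(\bA)/p$.
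Since $\bP\le\bP_{\bI}$, we get $\nu\ge D(\bA)/p$, and (c) gives equality.

\subsection{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

Put $\bK=\bH(\bH^T\bX\bH)^{-1}\bH^T$ and $\bPi=\bX^{1/2}\bK\bX^{1/2}$. Almost
surely, $\bPi$ is the orthogonal projector of rank $N_t$ onto
$\range(\bX^{1/2}\bH)$. In particular, $\|\bK\|\le1/\xi_m$. Changing the signs
of rows of $\bH$ shows that $\E[\bK]$ is diagonal. Write
\[
\kappa_i=\E[\bK_{ii}],\qquad q_i=\E[\bPi_{ii}]=\xi_i\kappa_i .
\]
If $\bPi_{ii}=0$, then row $i$ of $\bH$ vanishes. If $\bPi_{ii}=1$, then the
other $m-1\ge N_t$ rows have rank less than $N_t$. Both events have probability
zero, so $0<q_i<1$. Hence \eqref{eq:Gamma} holds with
\begin{equation}\label{eq:gq}
\gamma_i^{-1}=\kappa_i^{-1}-\xi_i>0,\qquad\text{that is,}\qquad
q_i=\frac{\gamma_i\xi_i}{1+\gamma_i\xi_i}.
\end{equation}
Part (a) follows from $\Tr(\bPi)=N_t$. These quantities are continuous in
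$\xi_1,\dots,\xi_m$, so we may assume that the $\xi_i$ are distinct in (b) and
(c).

\textsl{Proof of (b)}: Fix $i<j$ and put $\Delta=\xi_i-\xi_j>0$. Differentiation
gives
\[
\frac{\partial\bPi_{ii}}{\partial\xi_i}=\bK_{ii}(1-\bPi_{ii})\ge0,\qquad
\frac{\partial\bPi_{ii}}{\partial\xi_j}=-\xi_i\bK_{ij}^2\le0 .
\]
Exchanging the values of $\xi_i$ and $\xi_j$ therefore cannot increase $q_i$. By
permutation symmetry, it turns $q_i$ into $q_j$. Thus $q_i\ge q_j$, which means
$\gamma_i\xi_i\ge\gamma_j\xi_j$.

Next, let $\bX'=\bX-\Delta\be_i\be_i^T$ and $\bK'=\bH(\bH^T\bX'\bH)^{-1}\bH^T$.
Let $\bC>\bz$ be the $2\times2$ principal submatrix of $\bI+\Delta\bK'$ on the
indices $i,j$. The Sherman--Morrison formula gives
$\bK=\bK'-\Delta\bK'\be_i\be_i^T\bK'/\bC_{11}$, and hence
\[
1-\Delta\bK_{ii}=\frac1{\bC_{11}},\qquad
1+\Delta\bK_{jj}=\frac{\det\bC}{\bC_{11}} .
\]
Rotations in the $(i,j)$ coordinate plane commute with $\bX'$. Applying such a
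rotation to $\bH$ preserves its law and conjugates $\bC$ by that rotation. The
average of $1/\bC_{11}$ over the rotation angle is $(\det\bC)^{-1/2}$, because
\[
\frac1{2\pi}\int_0^{2\pi}\frac{\mathrm d\vartheta}
{a\cos^2\vartheta+b\sin^2\vartheta}=\frac1{\sqrt{ab}}\qquad(a,b>0).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
(1-\Delta\kappa_i)(1+\Delta\kappa_j)
=\E\big[(\det\bC)^{-1/2}\big]\,\E\big[(\det\bC)^{1/2}\big]\ge1 .
\end{equation}
Together with \eqref{eq:gq}, this gives
\begin{equation}\label{eq:gdiff}
\gamma_i^{-1}-\gamma_j^{-1}
=\frac{\kappa_j-\kappa_i-\Delta\kappa_i\kappa_j}{\kappa_i\kappa_j}\ge0 .
\end{equation}
If $m=2$, then $N_t=1$ and $\det\bC=1+\Delta/\xi_2$ is constant. Equality then
holds in \eqref{eq:CS} and \eqref{eq:gdiff}.

\textsl{Proof of (c)}: Fix $j>1$ and put $\bOm=\be_1\be_j^T-\be_j\be_1^T$.
Replace $\bH$ by $e^{\vartheta\bOm}\bH$, which has the same law. The derivative
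of $\bK$ with respect to $\vartheta$ is
\[
\bOm\bK-\bK\bOm-\bK(\bX\bOm-\bOm\bX)\bK .
\]
It is uniformly bounded, so its expectation is zero. Since
$\bX\bOm-\bOm\bX=(\xi_1-\xi_j)(\be_1\be_j^T+\be_j\be_1^T)$, its $(1,j)$ entry
yields
\[
\kappa_j-\kappa_1=(\xi_1-\xi_j)\,\E\big[\bK_{11}\bK_{jj}+\bK_{1j}^2\big].
\]
Put $c_j=\E[\bPi_{11}\bPi_{jj}+\bPi_{1j}^2]-q_1q_j$. Then \eqref{eq:gdiff}
becomes
\begin{equation}\label{eq:cj}
\gamma_1^{-1}-\gamma_j^{-1}=\frac{(\xi_1-\xi_j)c_j}{q_1q_j},
\end{equation}
and in particular $c_j\ge0$. From $\Tr(\bPi)=N_t$ and $\bPi^2=\bPi$, we obtain
\begin{align}
\sum_{j>1}c_j&=\E\big[\bPi_{11}(N_t-\bPi_{11})+\bPi_{11}-\bPi_{11}^2\big]
-q_1(N_t-q_1)\nonumber\\
&=q_1+q_1^2-2\,\E[\bPi_{11}^2]\le q_1(1-q_1).\label{eq:sumc}
\end{align}
Now $q_j=\xi_j/(\xi_j+\gamma_j^{-1})$, $s_j=\xi_j/(\xi_j+\gamma_1^{-1})$ and
$s_1=q_1$. Therefore
\[
q_j-s_j=q_j\,\frac{\gamma_1^{-1}-\gamma_j^{-1}}{\xi_j+\gamma_1^{-1}},\qquad
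s_1-s_j=(1-q_1)\,\frac{\xi_1-\xi_j}{\xi_j+\gamma_1^{-1}} .
\]
Using \eqref{eq:cj} and then \eqref{eq:sumc}, we conclude that
\[
N_t-\sum_js_j=\sum_{j>1}(q_j-s_j)
=\sum_{j>1}\frac{c_j}{q_1(1-q_1)}\,(s_1-s_j)\le s_1-s_m .
\]
This proves Lemma~\ref{lem:gauss}.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

If $N_t\ge\eta$, parts (a) and (b) follow from Lemma~\ref{lem:nu}(a), since a
finite $\nu$ is less than $\eta$. For these parts, assume henceforth that
$N_t<\eta$.

Replacing $\bB$ by $\bB\bO$ with $\bO$ orthogonal, or deleting zero columns of
$\bB$, leaves $\cT$, $\cR_{\bI}$ and the nonzero eigenvalues of $\bL$ unchanged.
We may thus assume that $\bB$ has full column rank $m=\eta$. For a given
$\bP>\bz$, we may further assume that
$\bX=\bB^T\bP\bB=\diag(\xi_1,\dots,\xi_m)$ with $\xi_1\ge\dots\ge\xi_m>0$.
Lemma~\ref{lem:gauss} then gives
\begin{equation}\label{eq:TR}
\cT(\bP)=\bA^T\bP\bA
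-p\,\bA^T\bP\bB\,\E\big[\bH(\bH^T\bX\bH)^{-1}\bH^T\big]\bB^T\bP\bA
=\cR_{\bGam}(\bP),
\end{equation}
where $\bGam$ depends on $\bP$.

\textsl{Proof of (a)}: By Theorem~\ref{thm:equiv}, there is $\bP>\bz$ with
$\cT(\bP)<\bP$. Fix this $\bP$ and its matrices $\bX$ and $\bGam$. Since
$\cT_\infty\le\cT$, Proposition~\ref{prop:alg} and \eqref{eq:finite} give
$\nu<\infty$. By \eqref{eq:TR} and Lemma~\ref{lem:load}(b), $\bP_{\bGam}<\bP$.

Let $a_1\ge\dots\ge a_m$ be the eigenvalues of $f(\bX_{\bI})$, and let
$b_i=f(\gamma_i\xi_i)$. By Lemma~\ref{lem:gauss}(b), $b_1\ge\dots\ge b_m$. By
\eqref{eq:nu}, \eqref{eq:f} and Lemma~\ref{lem:gauss}(a),
\begin{equation}\label{eq:ab}
p\nu=\sum_i(1-e^{-a_i}),\qquad pN_t=\sum_i(1-e^{-b_i}).
\end{equation}
We claim that
\begin{equation}\label{eq:tails}
\sum_{i\ge j}a_i<\sum_{i\ge j}b_i\qquad\text{for }j=1,\dots,m .
\end{equation}

Fix $j$ and raise the first $j-1$ gains to $\gamma_j$, that is, let
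\[
\bG=\diag(\gamma_j\bI_{j-1},\gamma_j,\gamma_{j+1},\dots,\gamma_m).
\]
The $\gamma_i$ are nondecreasing, so $\bG\ge\gamma_j\bI$ and $\bG\ge\bGam$.
Lemma~\ref{lem:load}(a) gives
\[
\bP_{\bG}\le\bP_{\bI}/\gamma_j,\qquad \bP_{\bG}\le\bP_{\bGam}<\bP .
\]
Let $\bC_1$ and $\bC_2$ be the principal blocks of $\bX_{\bG}$ on the indices
$i<j$ and $i\ge j$, respectively. The block $\bC_1$ is empty if $j=1$. By the
first bound, $\bC_1$ is at most the corresponding block of $\bX_{\bI}$. By the
second, $\bC_2<\diag(\gamma_j\xi_j,\dots,\gamma_m\xi_m)$. Ordered eigenvalues
are monotone in the positive semidefinite order, and the $i$-th largest
eigenvalue of a principal block is at most that of the whole matrix \cite{HJ}.
Therefore
\[
\Tr f(\bC_1)\le\sum_{i<j}a_i,\qquad \Tr f(\bC_2)<\sum_{i\ge j}b_i .
\]
Since $f$ is concave, Jensen's inequality gives
$\by^Tf(\bX_{\bG})\by\le f(\by^T\bX_{\bG}\by)$ for every unit vector $\by$. Sum
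this over an orthonormal basis made of eigenvectors of $\bC_1$ and of $\bC_2$,
padded with zeros. With Lemma~\ref{lem:load}(c), the result is
\[
\sum_ia_i=\Tr f(\bX_{\bI})=\Tr f(\bX_{\bG})\le\Tr f(\bC_1)+\Tr f(\bC_2)
<\sum_{i<j}a_i+\sum_{i\ge j}b_i .
\]
This proves \eqref{eq:tails}.

Put $\omega_0=0$ and $\omega_i=e^{-b_i}$, so that
$0<\omega_1\le\dots\le\omega_m$. By \eqref{eq:ab}, convexity of the exponential
and summation by parts,
\[
p(\nu-N_t)=\sum_i(e^{-b_i}-e^{-a_i})\le\sum_i\omega_i(a_i-b_i)
=\sum_{j=1}^m(\omega_j-\omega_{j-1})\sum_{i\ge j}(a_i-b_i)<0 .
\]
Hence $N_t>\nu$.

\textsl{Proof of (b)}: Take $\bP=\bP_{\bI}^\epsilon$ from \eqref{eq:Peps}, with
the associated $\xi_i$ and $\gamma_i$, and define
\[
\psi(t)=\sum_{i=1}^m\frac{t\xi_i}{1+t\xi_i}
+\frac{t\xi_1}{1+t\xi_1}-\frac{t\xi_m}{1+t\xi_m}.
\]
The negative term cancels the last summand, so $\psi$ is increasing on
$(0,\infty)$. As $\epsilon\downarrow0$, we have
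$\psi(1)\to\nu+\ell_1-\ell_\eta$. By \eqref{eq:suff}, we can fix $\epsilon>0$
with $\psi(1)<N_t$. Lemma~\ref{lem:gauss}(c) states that
$N_t\le\psi(\gamma_1)$. Thus $\gamma_1>1$, and Lemma~\ref{lem:gauss}(b) gives
$\bGam>\bI$. Consequently,
\begin{equation}\label{eq:finish}
\cT(\bP)=\cR_{\bGam}(\bP)\le\cR_{\bI}(\bP)=\bP-\epsilon\bI<\bP ,
\end{equation}
and Theorem~\ref{thm:equiv} applies. The last assertion of (b) follows from
$\ell_1-\ell_\eta<1$.

\textsl{Proof of (c)}: Let $\bA=a\bI$ with $1<a^2<3$. Then
$\cT(\bI)=(a^2/3)\bI<\bI$, so the problem is solvable. By
Lemma~\ref{lem:nu}(d), $\nu=3(1-a^{-2})$, which tends to $2$ as $a^2\uparrow3$.
This gives the first example.

For the second, let $\sigma=\epsilon/2$, $\tau>0$ and
$\bLam=\diag(\tau,\sigma,\sigma)$. Let $\bJ$ be the cyclic permutation matrix
with $\bJ^T\diag(y_1,y_2,y_3)\bJ=\diag(y_3,y_1,y_2)$, and put
\[
\bA=(\bI+\bLam^{-1})^{1/2}\,\bJ\,\bLam^{1/2}.
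\]
Since $\bA^3=\det(\bI+\bLam)^{1/2}\,\bI$, all eigenvalues of $\bA$ have modulus
greater than one. Moreover, $\bA\bLam^{-1}\bA^T=\bLam^{-1}+\bI$. By
Lemma~\ref{lem:nu}(b), $\bP_{\bI}=\bLam$, and so $\nu<1+\epsilon$ for every
$\tau$. Thus $N_t=2>\nu+1-\epsilon$.

We show that $\bZ=\diag(\tau,16\sigma,4\sigma)=\bLam\diag(1,16,4)$ is an
obstruction for large $\tau$. Let $q_i$ be as in Appendix~\ref{app:gauss} with
$\bX=\bZ$. Then $\cT(\bZ)=\bA^T\diag(\bZ_{ii}(1-q_i))\bA$, that is,
\begin{equation}\label{eq:TZ}
\cT(\bZ)=\bLam\diag\big(4(1+\sigma)(1-q_3),\ (1+\tau)(1-q_1),\
16(1+\sigma)(1-q_2)\big).
\end{equation}
The normal direction of the plane $\range(\bH)$ is uniform, so it has the law of
the direction of $\bn=(n_1,n_2,n_3)^T\sim\mathcal N(\bz,\bI)$. The corresponding
normal of $\range(\bZ^{1/2}\bH)$ is $\bZ^{-1/2}\bn$. Hence
\[
1-q_i=\E\bigg[\frac{n_i^2/\bZ_{ii}}
{n_1^2/\tau+n_2^2/(16\sigma)+n_3^2/(4\sigma)}\bigg].
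\]
Let $\tau\to\infty$. Since $\E[1/(n_2^2+n_3^2)]=\infty$, monotone convergence
gives $\tau(1-q_1)\to\infty$. Dominated convergence gives
$1-q_2\to\E[n_2^2/(n_2^2+4n_3^2)]=1/3$ and $1-q_3\to2/3$. The three entries in
\eqref{eq:TZ} therefore tend to $\frac83(1+\sigma)>1$, to $\infty$, and to
$\frac{16}3(1+\sigma)>4$. Thus $\cT(\bZ)\ge\bZ$ for large $\tau$, and
Problem~\ref{prob} is not solvable. This proves Theorem~\ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:closed}}\label{app:closed}

\textsl{Proof of (a)}: Necessity is Theorem~\ref{thm:main}(a). For sufficiency,
Proposition~\ref{prop:range} shows that every obstruction and every element of
$\cF_{\bI}$ has the form $\bU_0\bP'\bU_0^T$ with $\bP'\ge\bz$. If
$\rho(\bA)<1$, there is thus no obstruction. Otherwise, write
$\bU_0^T\bA=\bA_0\bU_0^T$. On matrices of this form, $\cT$ and $\cR_{\bI}$ act
on $\bP'$ as the corresponding maps of the stabilizable pair
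$(\bA_0,\bU_0^T\bB)$. Passing to this pair changes neither $\nu$ nor condition
(iv) of Theorem~\ref{thm:equiv}. We may therefore assume $\eta\le2$.

Suppose $N_t>\nu$. If $N_t\ge\eta$, apply Lemma~\ref{lem:nu}(a). The remaining
case is $\eta=2$, $N_t=1$ and $\nu<1$. As in Appendix~\ref{app:main}, take
$\bP=\bP_{\bI}^\epsilon$, now with $\epsilon$ so small that
$\sum_i\xi_i/(1+\xi_i)<1$. By Lemma~\ref{lem:gauss}(a) and (b),
$\bGam=\gamma_1\bI$ and $\sum_i\gamma_1\xi_i/(1+\gamma_1\xi_i)=1$. Hence
$\gamma_1>1$, and \eqref{eq:finish} holds.

\textsl{Proof of (b)}: Let $\bH_k$ have any density. Theorem~\ref{thm:equiv} and
\eqref{eq:finite} remain valid, since their proofs do not use the law of
$\bH_k$. Suppose that $\bZ=\bV\bV^T$ is an obstruction, with $\bV$ and $\bA_1$
as in Proposition~\ref{prop:range}. Put $\bB_1=\bV^T\bB$, and let $\bPi_1$ be
the orthogonal projector onto $\range(\bB_1\bH_k)$. Since a nonzero polynomial
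vanishes only on a null set, $\rank(\bPi_1)=\min\{N_t,\rank(\bB_1)\}$ almost
surely. By \eqref{eq:T},
\[
\cT(\bZ)=\bV\bA_1^T\big(\bI-p\,\E[\bPi_1]\big)\bA_1\bV^T .
\]
If $\rank(\bB_1)\le N_t$, then $\bPi_1$ almost surely projects onto
$\range(\bB_1)$. Thus $\cT_\infty(\bZ)=\cT(\bZ)\ge\bZ$, contrary to
\eqref{eq:finite}. Otherwise $\Tr(\bPi_1)=N_t$, and $\cT(\bZ)\ge\bZ$ gives
$\bI-p\,\E[\bPi_1]\ge(\bA_1\bA_1^T)^{-1}$. Taking traces and using
\eqref{eq:schur} yields $pN_t\le D(\bA)$, again a contradiction. Hence there is
no obstruction.

\textsl{Proof of (c)}: By Lemma~\ref{lem:nu}(d), condition \eqref{eq:normal} is
equivalent to $N_t>\nu$. It is necessary by Theorem~\ref{thm:main}(a) and
sufficient by part (b). This proves Theorem~\ref{thm:closed}.

\subsection{Proof of Theorem \ref{thm:SA}}\label{app:SA}

Put $\Phi_k(\bP)=(1-\alpha_k)\bP+\alpha_kg_k(\bP)$. This map is monotone and
preserves positive semidefiniteness.

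\textsl{Proof of (a)}: The matrices $\bN_k=g_k(\bP^*)-\bP^*$ are i.i.d., bounded
and of zero mean. Since $\sum_k\alpha_k^2<\infty$, the series
$\sum_k\alpha_k\bN_k$ converges almost surely. Fix a sample path on which it
does, and put $\tP_k=\bP^*-\sum_{j\ge k}\alpha_j\bN_j$. Then $\tP_k\to\bP^*$.
For large $k$, we have $\tP_k>\bz$ and
\[
\Phi_k(\tP_k)=\tP_{k+1}+\alpha_k\bE_k,\qquad
\bE_k=g_k(\tP_k)-g_k(\bP^*)+\bP^*-\tP_k .
\]
For $\zeta\in(0,1)$, monotonicity and \eqref{eq:scale} show that
$(1-\zeta)\bP^*\le\bP\le(1+\zeta)\bP^*$ implies
$(1-\zeta)g_k(\bP^*)\le g_k(\bP)\le(1+\zeta)g_k(\bP^*)$. The matrices
$g_k(\bP^*)$ are uniformly bounded, so $\bE_k\to\bz$.

Fix $\epsilon\in(0,1)$. Choose $c\in(0,1)$ and $k_0$ such that, for $k\ge k_0$,
\[
\bz<c\,\tP_k\le\tfrac\epsilon4\bQ,\qquad
-\tfrac\epsilon4\bQ\le\bE_k\le\tfrac\epsilon4\bQ .
\]
For $t\ge1+\epsilon$, we have $t-1\ge t\epsilon/2$, and \eqref{eq:scale} gives
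\[
\Phi_k(t\tP_k)\le t\tP_{k+1}+\alpha_k\big(t\bE_k-(t-1)\bQ\big)
\le t(1-c\alpha_k)\tP_{k+1}.
\]
For $0\le s\le1-\epsilon$, the reverse of \eqref{eq:scale} gives
\[
\Phi_k(s\tP_k)\ge s\tP_{k+1}+\alpha_k\big(s\bE_k+(1-s)\bQ\big)
\ge(s+c\alpha_k)\tP_{k+1}.
\]
Take $s_{k_0}=0$ and $t_{k_0}\ge1+\epsilon$ with
$\bP_{k_0}\le t_{k_0}\tP_{k_0}$, and define
\[
s_{k+1}=\min\{1-\epsilon,\ s_k+c\alpha_k\},\qquad
t_{k+1}=\max\{1+\epsilon,\ t_k(1-c\alpha_k)\}.
\]
By induction, $s_k\tP_k\le\bP_k\le t_k\tP_k$ for $k\ge k_0$. Since
$\sum_k\alpha_k=\infty$, eventually $s_k=1-\epsilon$ and $t_k=1+\epsilon$. As
$\epsilon$ is arbitrary, $\bP_k\to\bP^*$.

For the control action, put $\bd=\bu_k-\bu_k^*$ and $\by=\bA\bx_k+\bF_k\bu_k$.
Subtracting the first-order conditions in \eqref{eq:var} at $\bP_k$ and at
$\bP^*$ gives $(\bR_k+\bF_k^T\bP^*\bF_k)\bd=-\bF_k^T(\bP_k-\bP^*)\by$. Hence
\[
\|\bd\|_{\bR}^2\le\|\bF_k\bd\|\,\|\bP_k-\bP^*\|\,\|\by\|
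-\lambda_{\min}(\bP^*)\|\bF_k\bd\|^2
\le\frac{\|\bP_k-\bP^*\|^2\|\by\|^2}{4\lambda_{\min}(\bP^*)} .
\]
Moreover, $\|\by\|_{\bP_k}\le\|\bA\bx_k\|_{\bP_k}$ by \eqref{eq:var}. Since
$\bP_k\to\bP^*>\bz$, the norm $\|\by\|$ is at most a constant multiple of
$\|\bx_k\|$ for large $k$. This proves (a).

\textsl{Proof of (b)}: Replacing $\bA$ by $\beta\bA$ replaces $\cT$ by
$\beta^2\cT$ and $g_k$ by $\bQ+\beta^2(g_k-\bQ)$. By Proposition~\ref{prop:alg}
and the strict inequality in (iii), the values $\beta\ge0$ for which the
resulting NME has a positive semidefinite solution $\bP^*(\beta)$ form an
interval $[0,\beta_c)$. Here $0<\beta_c\le1$, since Problem~\ref{prob} is not
solvable. Take $\beta_j\uparrow\beta_c$ with $0\le\beta_j<\beta_c$. Then
$\|\bP^*(\beta_j)\|\to\infty$, because a finite limit point would solve the NME
at $\beta_c$.

Run the matrix iteration in \eqref{eq:SA} with $\beta_j\bA$, using the same
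$\bP_0$ and the same channel realizations. By induction, its iterates are at
most $\bP_k$. By (a), they converge almost surely to $\bP^*(\beta_j)$.
Therefore, almost surely, $\liminf_k\|\bP_k\|\ge\|\bP^*(\beta_j)\|$ for every
$j$. This proves Theorem~\ref{thm:SA}.

\end{document}
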